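# Expectation Optimization with Probabilistic Guarantees in Filter-Stable POMDPs with Hidden Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectation optimization with probabilistic guarantees (EOPG) asks for a POMDP policy of maximal expected payoff among those that rarely fall below a given threshold. If rewards are hidden, the agent does not know how much it has earned, and its belief about this amount can have exponential size. We give an approximation scheme for the finite-horizon problem in filter-stable POMDPs, where the belief nearly forgets its prior within $L$ steps. Rewards are arbitrary rationals written in binary, and the threshold is not relaxed. The risk bound is exceeded by at most an additive $\varepsilon$, and the expectation is optimal up to an inverse-polynomial fraction of the payoff range. For fixed $\varepsilon$, the running time is polynomial in the input size, the horizon, and the number of state-action-observation sequences of length $L$. This is quasi-polynomial for POMDPs with a fixed observability constant, and polynomial for MDPs with hidden reward noise. The degree is a large polynomial in $1/\varepsilon$. We prove that it must grow polynomially with $1/\varepsilon$ under the Exponential Time Hypothesis.

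## 1 Introduction

*POMDPs and Probabilistic Guarantees.* A policy with high expected payoff in a partially observable Markov decision process (POMDP) may still fail often. Chatterjee, Elgyütt, Novotný and Rouillé [2018] therefore introduced the EOPG problem: maximize the expectation while keeping the probability of a payoff below $\tau$ at most $\alpha$. Their algorithm RAMCP comes with no bound on the time needed to approach the optimum. Some assumption is needed for a useful bound, since unconstrained planning is already PSPACE-hard.

*Filter Stability.* A standard assumption is that the last $L$ actions and observations nearly determine the belief. Expected payoff can then be optimized by planning over windows of length $L$. We ask whether a probabilistic guarantee can be added at polynomial extra cost.

*Hidden Rewards and Their Difficulty.* RAMCP assumes that rewards are observable. For hidden rewards, its authors suggest keeping a belief over the accumulated payoff. Filter stability does not shorten this belief, because early rewards stay in the sum forever. Rounding payoffs does not help either, since a tiny change of $\tau$ can change the risk from 0 to 1.

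*Motivating Examples.*

- *Cumulative exposure.* A treatment plan must keep the total absorbed dose within a limit, although only noisy measurements are available.
- *Unnoticed damage.* A robot must limit the total wear of a component that it cannot inspect during a mission.

*Previous Results.* The closest results are the following.

1. *Expectation only.* Golowich, Moitra and Rohatgi [2022] plan in observable POMDPs in quasi-polynomial time. Kara and Yüksel [2022] prove near-optimality of window policies under filter stability. Zaccaria et al. [2026] use windows for constraints on expectations.
2. *Hidden payoffs.* Hou et al. [2016] and Bäuerle and Rieder [2017] use beliefs over states and accumulated payoffs, which can be exponentially large.
3. *Independent summands.* For stochastic knapsack, Li and Yuan [2013] use Poisson approximation and relax the threshold. De [2018] and De, Khanna and White [2025] keep the threshold exact when a set of independent items is chosen in advance. In a POMDP the summands are dependent and are chosen adaptively.

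*Our Contributions.*

1. *Approximation scheme.* For filter-stable POMDPs with arbitrary hidden rewards, we solve finite-horizon EOPG with exact thresholds and additive risk error $\varepsilon$ in time $T^{\mathrm{poly}(1/\varepsilon)}$. Here $T$ is, up to polynomial factors, the number of trajectories of length $L$ (Theorem 1). Any number of thresholds may be constrained at once.
2. *Short beliefs over payoffs.* In such POMDPs, the law of the hidden payoff can be tracked online, to uniform error $\varepsilon$ on average, with one integer shift and $\mathrm{poly}(1/\varepsilon)\log T$ further bits. This holds even if the policy reads those bits (Lemmas 3 and 4).
3. *Lower bounds.* Under the Exponential Time Hypothesis (ETH), the exponent cannot be $o(\varepsilon^{-1/4})$. Without filter stability, one hidden bit makes the problem NP-hard for every $\varepsilon<1/2$ (Theorem 2).

All proofs are in the appendix.

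**Related Works.** Chatterjee et al. [2017] treat risk bound zero with observable rewards. Santana et al. [2016] give a heuristic search for state-based chance constraints. Pariente and Indelman [2026] accelerate the evaluation of a given policy under a risk measure.

We use several known ideas. Cutting a weakly dependent sum into blocks is Bernstein's method. Treating small and large jumps separately goes back to Kolmogorov [1956]. Our trees are the eager form, due to Gupta, Singhal and Wu [2024], of the q-digest [Shrivastava et al., 2004]. Sampling against an adaptive adversary was analyzed by Ben-Eliezer and Yogev [2020], and rounding of monotone value functions by Halman et al. [2014]. The new ingredients are a centering of dependent payoffs that works at all scales at once, and a sketch that finds the relevant scale online.

## 2 Preliminaries

**POMDPs.** A POMDP $\mathcal P$ has finite sets $S,\mathcal A,\mathcal Z$ of states, actions and observations. It has transition probabilities $\delta(s'\mid s,a)$, observation probabilities $\mathcal O(o\mid s')$, an initial belief $\lambda$, and rewards $r(s,a)$. A *policy* chooses actions from the history of actions and observations, possibly using private coins. It is not told the rewards.

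**Payoff and Risk.** For a discount factor $\gamma\in(0,1]$ and a horizon $N$, let
$$\mathsf{Disc}=\sum_{t<N}\gamma^t r(s_t,a_{t+1}),\qquad \mathit{rl}(\pi,\tau)=\mathbb P^\pi(\mathsf{Disc}<\tau).$$
The objective $\mathit{eVal}(\pi)$ is the expected discounted sum of a reward function $r_0$, which may equal $r$. Its range is $D=(\max r_0-\min r_0)\sum_{t<N}\gamma^t$.

**EOPG Problem.** Given pairs $(\tau_i,\alpha_i)$, a policy is *feasible* if $\mathit{rl}(\pi,\tau_i)\le\alpha_i$ for all $i$. We seek a feasible policy maximizing $\mathit{eVal}$. A state-based chance constraint is the case where $r$ is $-1$ on forbidden states and $0$ elsewhere, with $\tau=0$. All data are explicitly given rationals in binary, of total length $n$.

**Filter Stability.** A *window* is a word $w\in(\mathcal A\mathcal Z)^L$. Suppose we start in $x$ and play the actions of $w$. Let $P_w(x,x')$ be the probability of receiving the observations of $w$ and ending in $x'$. Put $\ell_w(x)=\sum_{x'}P_w(x,x')$. Let $\beta_w\propto\sum_xP_w(x,\cdot)$ be the belief after $w$ from the uniform prior. Define
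$$\theta_L=\max_{x,\pi}\ \mathbb E\ \tfrac12\big\|P_w(x,\cdot)/\ell_w(x)-\beta_w\big\|_1 ,$$
where $w$ is generated by $\pi$ from $x$. For an accuracy $\zeta$ of the objective, put
$$T=(nN/\zeta)\,(|S||\mathcal A||\mathcal Z|)^L .$$
We assume $|S|\geq2$. Backward induction computes $\theta_L$ in time $T^{O(1)}$, so a bound on it can be checked.

A POMDP is *$\kappa$-observable* if any two beliefs $b,b'$ induce observation distributions at $\ell_1$-distance at least $\kappa\|b-b'\|_1$. Throughout, $C$ denotes absolute constants.

**Fact 1** [Golowich et al., 2022, Theorem 1.3 and Section 4]. *In a $\kappa$-observable POMDP, for $0<\theta<1/2$, we have $\theta_L\le\theta$ whenever $L\ge C\kappa^{-4}\log(|S|/\theta)$.*

**Dispersion.** A prime on a random variable denotes an independent copy. For a *scale* $\sigma>0$, put
$$\|W\|_\sigma=\big(\mathbb E\min\{1,W^2/\sigma^2\}\big)^{1/2},\qquad Q(W,\sigma)=\sup_x\mathbb P(x\le W\le x+\sigma).$$
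The quantity $\|\cdot\|_\sigma$ satisfies the triangle inequality and is non-increasing in $\sigma$. If $W$ has median 0, then $\mathbb P(|W|\ge t)\le2\,\mathbb P(|W-W'|\ge t)$, so $\|W\|_\sigma^2\le2\|W-W'\|_\sigma^2$.

**Fact 2** (Kolmogorov–Rogozin inequality, in the form of Esseen [1968]). *For independent $Z_i$,*
$$Q\Big(\sum_iZ_i,\sigma\Big)\le C\Big(\sum_i\|Z_i-Z_i'\|_\sigma^2\Big)^{-1/2}.$$

## 3 Relationship to Sums of Independent Variables

We scale $r$ and the thresholds so that every $\tau_i$ and every $\gamma^tr(s,a)$ with $t<N$ is an integer. Bit lengths remain polynomial in $nN$. We split time into $J=\lceil N/L\rceil$ blocks of length $L$, with zero rewards after the horizon.

**The Reset Model.** The model $\hat{\mathcal P}$ starts in $X_0\sim\lambda$. In block $j$ it runs $\mathcal P$ from $X_{j-1}$, producing a window $w_j$. It then draws a fresh state $X_j\sim\beta_{w_j}$. Finally it draws $Y_j$ from the law that the payoff of block $j$ has in $\mathcal P$ given start $X_{j-1}$, window $w_j$ and end $X_j$. If this triple is impossible, then $Y_j=0$.

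The payoff of $\hat{\mathcal P}$ is $R=\sum_jY_j$. Its objective is $\sum_je_j(X_{j-1},w_j)$, where $e_j(x,w)$ is the expected $r_0$-payoff of block $j$ in $\mathcal P$ given start $x$ and window $w$.

**Lemma 1.**

1. *For every policy, the risks in $\mathcal P$ and $\hat{\mathcal P}$ differ by at most $N\theta_L$, and the objectives by at most $N\theta_LD$.*
2. *In $\hat{\mathcal P}$, given the full history and the policy's coins, $R$ has the law of $\sum_{j=1}^Jf_j(V_{j-1},V_j)$ for independent $V_0,\dots,V_J$. The integer-valued function $f_j$ and the finite law of $V_j$ are computable from $(j,w_j,w_{j+1})$ in time $T^{O(1)}$.*

Replacing every $m$-th summand by an independent copy would break this sum into independent pieces. Done directly, that fails.

**Example 1.** Let the $V_j$ be fair bits and $f_j=V_j-V_{j-1}$. Then $|R|\le1$, but after the replacement the variance has order $J/m$.

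**Removing Cancellations.** We first subtract a telescoping sum. The scale at which it must be accurate depends on future actions, so one choice has to serve all scales.

**Lemma 2.** *Let $\xi,X$ be independent and finitely supported, and let $F$ be integer-valued. Put $G_{x,x'}(\xi)=F(\xi,x)-F(\xi,x')$ and $\Delta=G_{X,X'}(\xi)-G_{X,X'}(\xi')$. One can compute in polynomial time an integer-valued $g$ such that*
$$\|G_{X,X'}(\xi)-g(X)+g(X')\|_\sigma\le C\|\Delta\|_\sigma\qquad\text{for all }\sigma>0 .$$

After this correction, cutting is harmless on average over the position of the cuts.

**Lemma 3.** *Fix $m\ge2$ and condition on a history of $\hat{\mathcal P}$. There are integers $z_1,\dots,z_{J+1}$ and, for each offset $c\in\{1,\dots,m\}$, at most $J+1$ independent integer variables $Z_{c,i}$ with the following properties.*

1. *For $R_c=\sum_jz_j+\sum_iZ_{c,i}$,*
$$\frac1m\sum_c\ \sup_\tau|\mathbb P(R_c\ge\tau)-\mathbb P(R\ge\tau)|\le Cm^{-1/3}.$$
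2. *Each $Z=Z_{c,i}$ satisfies $\|Z\|_\sigma\le Cm\|Z-Z'\|_\sigma$ for all $\sigma>0$.*
3. *Each $z_j$, and the law of each $Z_{c,i}$, is computable in time $T^{O(m)}$ from its position and at most $m+2$ consecutive windows.*

## 4 Risk-Aware Planning with Payoff Sketches

We now compress a growing independent sum into a *sketch*, and then plan over sketches. Let $1/\varepsilon$ be a sufficiently large integer. The summands come from a known list $\mathcal F$ of finite distributions on the integers. Let $U\ge1/\varepsilon$ bound both the bit length of $\mathcal F$ and the number of summands. Set
$$m=\varepsilon^{-3},\qquad M=\varepsilon^{-26},\qquad \eta=\varepsilon^{27},\qquad K=3\eta^{-2}\lceil\log_2U\rceil .$$

**Sketch: Data Structures.** A state $q$ of the sketch consists of:

- a scale $\sigma$, initially $1/2$;
- a list $H$ of summands whose laws are kept exactly, initially empty;
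- a mean $u$ and a variance $v$, initially 0;
- a set of marked nodes in each of two fixed trees, initially empty.

The first tree is a balanced binary tree whose leaves are the positive atoms of members of $\mathcal F$, in increasing order. The *value* of a node is its largest leaf. Below each leaf hangs an infinite path of nodes with the same value. The second tree is the mirror image for negative atoms.

To *insert* an atom $x$, we mark the first unmarked node on the path from the root through the leaf $x$. Let $\nu^\circ$ be the measure with mass $1/K$ at the value of each marked node. The *load* is
$$\sum_{Z\in H}\|Z\|_\sigma^2+\nu^\circ(\mathbb R)+v/\sigma^2 .$$

**Sketch: Update.** A new summand is appended to $H$. We then repeatedly apply the first applicable rule, until neither applies.

- **Double.** If the load exceeds $M$, double $\sigma$. Then unmark each marked node whose value $x$ has $|x|\le\sigma$, adding $x/K$ to $u$ and $x^2/K$ to $v$. Round.
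- **Absorb.** If some $Z\in H$ has $\|Z\|_\sigma\le\eta$, remove the first such $Z$. Add the mean and variance of $Z\mathbf 1_{|Z|\le\sigma}$ to $u$ and $v$. Round. Then draw $K$ independent samples of $Z$ and insert those of absolute value above $\sigma$.

To *round* is to move $u$ toward zero to a multiple of $\eta\sigma/U$, and $v$ down to a multiple of $\eta\sigma^2/U$.

**Sketch: Decoding.** Put $s=1$ if $\sigma=1/2$, and $s=\varepsilon^{-9}\sigma$ otherwise. Let $\varphi$ be a non-decreasing, piecewise polynomial $C^3$ function that is 0 on $(-\infty,-s]$ and 1 on $[0,\infty)$, with $|\varphi^{(k)}|\le Cs^{-k}$ for $k\le3$. Write $\mathrm{CP}(\nu)$ for the sum of the points of a Poisson process of intensity $\nu$. With all terms independent, define the non-decreasing function
$$\Phi_q(y)=\mathbb E\,\varphi\Big(y+\sum_{Z\in H}Z+\mathrm{CP}(\nu^\circ)+\mathcal N(u,v)\Big).$$

**Lemma 4.**

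1. *The sketch has $U^{O(\varepsilon^{-80})}$ states. Its transition probabilities can be computed in time polynomial in this bound. In time polynomial in this bound and $1/\zeta'$, one can also compute non-decreasing step functions that approximate each $\Phi_q$ from below within $\zeta'$ on the integers.*
2. *Suppose the summands satisfy Lemma 3(2). Their laws may be chosen with knowledge of all earlier coins. With probability at least $1-\varepsilon$, the final state $q$ satisfies*
$$\Big|\Phi_q(-\tau)-\mathbb P\Big(\sum_iZ_i\ge\tau\Big)\Big|\le C\varepsilon\qquad\text{for all integers }\tau,$$
*where the $Z_i$ are independent and have the laws that were supplied.*

**Constructing the MDP.** The acyclic MDP $\mathcal M$ simulates the observations of $\hat{\mathcal P}$ and runs one sketch for each offset $c$. Its state holds the time, the last $m+2$ windows, the current partial window, and the sketch states $q_1,\dots,q_m$. These determine the law of the next observation under each action.

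Sketch $c$ receives the law of $Z_{c,i}$ as soon as the required windows are complete. Likewise, each $z_j$ is added to an integer *register* $z$, which starts at 0 and is not part of the state. The reward for block $j$ is the expectation of $e_j(X_{j-1},w_j)$ given $w_{j-1},w_j$.

By Lemma 3(3) we may take $U=T^{O(m)}$, so $\mathcal M$ has size $T^{O(\varepsilon^{-86})}$. Normalize the objective to $[0,1]$. The *score vector* of a policy has the expected total reward of $\mathcal M$ as its coordinate $\mathit{sc}_0$. Its other coordinates, evaluated at the end of the play, are
$$\mathit{sc}_i(\pi)=\mathbb E^\pi\Big[\frac1m\sum_c\Phi_{q_c}(z-\tau_i)\Big].$$

**Solving the MDP.** The register can take exponentially many values, but every score is monotone in it.

**Lemma 5.** *Given a probability vector $y$, one can compute in time polynomial in $|\mathcal M|$, $T$ and the length of $y$ a finite-state policy $\pi$ and a vector $g\le\mathit{sc}(\pi)$ with $y\cdot g\ge\max_{\pi'}y\cdot\mathit{sc}(\pi')-\zeta/8$.*

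Combining such policies by multiplicative weights gives the main result.

**Theorem 1.** *There is a deterministic algorithm that takes an EOPG instance, rationals $0<\zeta\le\varepsilon<1/2$, and $L$ with $N\theta_L\le\zeta/8$, and runs in time $T^{O(\varepsilon^{-86})}$. It either correctly reports that no policy is feasible, or returns a randomized finite-state policy $\pi$ such that*

1. *$\mathit{rl}(\pi,\tau_i)\le\alpha_i+\varepsilon$ for all $i$;*
2. *$\mathit{eVal}(\pi)\ge\mathit{eVal}(\pi^*)-\zeta D$ for every feasible policy $\pi^*$.*

An *MDP with hidden reward noise* has states $(x,y)$, where $x$ is observed and $y$ affects rewards but not transitions.

**Corollary 1.** *For fixed $\varepsilon$, the guarantees of Theorem 1 are achieved in time*

1. *$n^{O(\kappa^{-4}\log(nN/\zeta))}$ for $\kappa$-observable POMDPs;*
2. *$(nN/\zeta)^{O(1)}$ for MDPs with hidden reward noise.*

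The first item follows from Fact 1, and the second from $\theta_2=0$. Our proof also allows time-dependent data, by tagging windows with their position. In that model, the logarithmic exponent for observable POMDPs is necessary under ETH even without constraints [Golowich et al., 2022, Theorem 1.4].

**Remark 1 (Exact feasibility).** Suppose some policy meets every risk bound with slack $\xi\ge\varepsilon$. Mixing it with weight $\varepsilon/\xi$ into an optimal policy meets the bounds $\alpha_i-\varepsilon$. Running the algorithm with these bounds therefore gives an exactly feasible policy, within $(\zeta+\varepsilon/\xi)D$ of the optimum.

**Remark 2 (Infinite horizon).** For $\gamma<1$, truncate as in Chatterjee et al. [2018]. Choose $N$ so that both discounted tails have absolute value at most $\chi/2$, and use thresholds $\tau_i-\chi/2$. The resulting policy has risk at most $\alpha_i+\varepsilon$ at $\tau_i-\chi$ and loses at most $\zeta D+\chi$. Here $N$ grows only logarithmically in $1/\chi$.

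## 5 Lower Bounds

If each reward is determined by the current observation and action, the register can hold the payoff itself. No sketch is then needed, and the planner runs in time $T^{O(1)}$. Hidden rewards rule this out.

**Theorem 2.** *Fix any rational $\gamma\in(0,1]$, and consider algorithms with the output guarantee of Theorem 1 for a single constraint.*

1. *Even for $1/3$-observable POMDPs with $\theta_1=0$, and any computable $f$, time $f(\varepsilon)(nN)^{o(\varepsilon^{-1/4})}$ is impossible under ETH. Time $f(\varepsilon)(nN)^{O(1)}$ is impossible unless FPT = W[1].*
2. *Without filter stability, the task is NP-hard for every fixed $\varepsilon<1/2$, even with a unary horizon and only one hidden bit.*

## 6 Conclusion

In filter-stable POMDPs, probabilistic guarantees on an arbitrary hidden payoff can be obtained, to any fixed additive accuracy, in time polynomial in $T$. The exponent we prove is far too large for implementation, and we report no experiments. Two questions remain: the true exponent, and whether a very small risk bound $\alpha$ can be met up to a factor $1+\varepsilon$ with an exponent polylogarithmic in $1/\alpha$.

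# Technical Appendix

## A Proof of Lemma 1

Fix the policy's coins. In $\mathcal P$, let $X_j$ be the state after block $j$ and $Y_j$ the payoff of that block. Condition on the past, with $X_{j-1}=x$. For windows $w$ consistent with the policy, the pair $(w_j,X_j)=(w,x')$ has probability $P_w(x,x')$ in $\mathcal P$ and $\ell_w(x)\beta_w(x')$ in $\hat{\mathcal P}$. These laws are at total variation distance at most $\theta_L$, and $Y_j$ has the same conditional law in both models.

Coupling block by block, the sequences $(w_j,X_j,Y_j)_j$ agree except with probability $J\theta_L\le N\theta_L$. In both models the objective is the expectation of $\sum_je_j(X_{j-1},w_j)$, whose range has length at most $D$. This proves (1).

In $\hat{\mathcal P}$, given the history, the probability of $(x_0,\dots,x_J)$ is proportional to
$$\lambda(x_0)\prod_j\ell_{w_j}(x_{j-1})\beta_{w_j}(x_j).$$
So the $X_j$ are independent, with laws proportional to $\beta_{w_j}\ell_{w_{j+1}}$. Here we read $\beta_{w_0}=\lambda$ and $\ell_{w_{J+1}}=1$.

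Generate $Y_j$ by applying its conditional quantile function to an independent uniform variable. There are $|S|^2$ conditional laws, each with at most $|S|^L$ atoms. Hence it only matters in which of at most $|S|^{L+2}$ intervals the uniform variable lies. Let $V_j$ be this interval together with $X_j$, and let $V_0=X_0$. This proves (2). ∎

## B Proof of Lemma 2

Let $d(x,x')$ be the length of a shortest closed interval containing $G_{x,x'}(\xi)$ with probability at least $9/10$. Given $X,X',\xi'$, the event $|\Delta|<d(X,X')/2$ is either empty or confines $G_{X,X'}(\xi)$ to a finite set of diameter below $d(X,X')$. So it has probability less than $9/10$, and
$$\|d(X,X')/2\|_\sigma^2\le10\|\Delta\|_\sigma^2 .$$

Let $\rho(x)$ be least with $\mathbb P(d(x,X')\le\rho(x))\ge2/3$. Then $\mathbb P(d(x,X')\ge\rho(x))\ge1/3$, so
$$\|\rho(X)\|_\sigma^2\le3\|d(X,X')\|_\sigma^2\le120\|\Delta\|_\sigma^2 .$$

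Choose $x^*$ minimizing $\rho$. Two events of probability at least $2/3$ intersect. Thus for each $x$ there is $y$ with $d(x,y)\le\rho(x)$ and $d(x^*,y)\le\rho(x^*)\le\rho(x)$. It follows that $G_{x,x^*}=G_{x,y}-G_{x^*,y}$ lies in some interval of length at most $2\rho(x)$ with probability at least $4/5$. Let $g(x)$ be an integer in this interval. This construction takes polynomial time and does not involve $\sigma$.

Since $G_{X,X'}=G_{X,x^*}-G_{X',x^*}$, the event
$$|G_{X,X'}(\xi')-g(X)+g(X')|\le2\rho(X)+2\rho(X')$$
has probability at least $3/5$ given $X,X',\xi$. On this event,
$$|G_{X,X'}(\xi)-g(X)+g(X')|\le|\Delta|+2\rho(X)+2\rho(X').$$
Therefore
$$\sqrt{3/5}\,\|G_{X,X'}(\xi)-g(X)+g(X')\|_\sigma\le\|\Delta\|_\sigma+4\|\rho(X)\|_\sigma\le C\|\Delta\|_\sigma .\qquad∎$$

## C Proof of Lemma 3

For $1\le j\le J$, let $g_j$ come from Lemma 2 with $F=f_j$, $\xi=V_{j-1}$ and $X=V_j$. Put $f_0=f_{J+1}=g_0=g_{J+1}=0$, and let $V_j$ be constant for $j<0$ and $j>J$. For $1\le j\le J+1$ define
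$$W_j=f_j(V_{j-1},V_j)+g_{j-1}(V_{j-1})-g_j(V_j)-z_j ,$$
where $z_j$ is the least integer that makes 0 a median of $W_j$. Then $R=\sum_jz_j+\sum_jW_j$.

For an offset $c$, replace each $W_j$ with $j\equiv c\pmod m$ by an independent copy $W_j'$. The remaining terms form runs of at most $m-1$ consecutive indices, and different runs use disjoint sets of the $V_j$. Let the $Z_{c,i}$ be these copies and the sums of the runs. They are independent. The construction of $W_j$ uses only $j$ and $w_{j-2},\dots,w_{j+1}$, which proves (3).

**Influences.** Let $R^{(j)}$ be $R$ with $V_j$ resampled. Put $I_j(\sigma)=\|R-R^{(j)}\|_\sigma^2$ and $I(\sigma)=\sum_jI_j(\sigma)$.

The variable $\Delta$ of Lemma 2 for $f_j$ is $R-R^{(j)}$ minus the same expression with $V_{j-1}$ resampled. So $\|\Delta\|_\sigma\le2\sqrt{I_j(\sigma)}$. Lemma 2 then bounds the change of $W_j$ when $V_j$ is resampled. The changes of $W_j$ and $W_{j+1}$ add up to the change of $R$, so:

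$(*)$ Resampling $V_j$ changes each of $W_j$ and $W_{j+1}$ by a variable whose $\|\cdot\|_\sigma$ is at most $C\sqrt{I_j(\sigma)}$.

Resampling both arguments of $W_j$ in turn and summing gives
$$\sum_j\|W_j-W_j'\|_\sigma^2\le C\,I(\sigma).\tag{1}$$

**Proof of part (2).** The copies $W_j'$ have median 0, so the claim holds for them. Let $Z=W_a+\dots+W_b$ be a run, and put $d=\|Z-Z'\|_\sigma$. By the triangle inequality through $Z'$, resampling one $V_j$ changes $Z$ by at most $2d$ in $\|\cdot\|_\sigma$.

If $a\le j<b$, this is also the change of $R$, so $(*)$ bounds the changes of $W_j$ and $W_{j+1}$ by $Cd$. If $j=a-1$ or $j=b$, only one term of the run changes, and it changes exactly as $Z$ does. Hence every term of the run has $\|W_j\|_\sigma\le\sqrt2\|W_j-W_j'\|_\sigma\le Cd$. Summing gives $\|Z\|_\sigma\le Cmd$.

**Proof of part (1).** We first show that
$$Q(R,\sigma)\le C\,I(\sigma)^{-1/2}.\tag{2}$$
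Choose a parity class of indices whose influences sum to $\mu\ge I(\sigma)/2$. Condition on the $V_j$ of the other parity. Then $R$ is a sum of independent terms $f_j+f_{j+1}$, one for each $j$ in the class.

The conditional influence of $j$ lies in $[0,1]$, has mean $I_j(\sigma)$, and depends only on $V_{j-1},V_{j+1}$. The sum of these conditional influences thus has mean $\mu$ and variance at most $3\mu$. It is below $\mu/2$ with probability at most $12/\mu$. Otherwise Fact 2 applies. Since $Q\le1$, inequality (2) follows.

Now let $\sigma$ be the least of $1/2,1,2,4,\dots$ with $I(\sigma)\le m^{2/3}$. The difference $R-R_c=\sum_{j\equiv c}(W_j-W_j')$ has independent symmetric terms. Truncating them at $\sigma$ and using Chebyshev's inequality gives
$$\mathbb P(|R-R_c|>\sigma)\le\sum_{j\equiv c}\|W_j-W_j'\|_\sigma^2 .$$
By (1), the average over $c$ is at most $Cm^{-1/3}$.

If $\sigma=1/2$, we are done, since $R$ and $R_c$ are integers. Otherwise the distribution functions differ by at most a further $Q(R,\sigma)\le2Q(R,\sigma/2)$. This is at most $Cm^{-1/3}$ by (2) and the minimality of $\sigma$. ∎

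## D Proof of Lemma 4

**Proof of part (1).** The load never exceeds $M+1$. Indeed, appending and absorbing each start at load at most $M$ and add at most 1, while doubling does not increase the load. At the end of an update, every $Z\in H$ has $\|Z\|_\sigma>\eta$. So $|H|\le M\eta^{-2}+1$ at all times.

Atoms have absolute value at most $2^U$, so the load is at most $2U4^U/\sigma^2$. Hence there are $O(U)$ doublings and $O(U)$ roundings in total. The accumulated rounding errors are at most $C\eta\sigma$ in $u$ and $C\eta\sigma^2$ in $v$. Also $|u|\le2U\sigma$ and $v\le(M+1)\sigma^2$, so $(\sigma,u,v)$ takes $\mathrm{poly}(U/\varepsilon)$ values.

At most $(M+1)K$ nodes are marked. The marked sets are closed under taking ancestors, because absolute values do not increase along a path from the root. Such a set is described by two bits per node. The number of states is therefore
$$U^{O(M\eta^{-2})}\,2^{O(MK)}=U^{O(\varepsilon^{-80})}.$$
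Transition probabilities are obtained by composing the rules, one sample at a time.

To evaluate $\Phi_q$ within $O(\zeta')$, enumerate the outcomes of $H$ and the multisets of at most $O(M+\log(1/\zeta'))$ marked nodes. There are $2^{O(MK)}\mathrm{poly}(1/\zeta')$ such multisets, and larger ones have total Poisson probability at most $\zeta'$. What remains is a one-dimensional Gaussian integral. Outside an interval with endpoints of polynomial bit length, $\Phi_q$ is within $\zeta'$ of 0 or 1. Bisection for $O(1/\zeta')$ levels gives the step function.

**Proof of part (2).** For an absorbed summand $Z_i$, let $\sigma_i$ be the scale at its absorption. Put $Z_i^\flat=Z_i\mathbf 1_{|Z_i|\le\sigma_i}$, and let $\nu_i$ be the law of $Z_i$ restricted to $|x|>\sigma_i$. Between applications of the rules, consider three measures:

- $\nu=\sum_i\nu_i$;
- $\tilde\nu$, with mass $1/K$ at each sample ever inserted;
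- $\hat\nu$, with mass $1/K$ at the value of each node ever marked.

*Step 1: the tails agree.* Let $E$ be $(y,\infty)$ or $(-\infty,-y)$, with $y>0$. Put $\omega(y)=M(1+\ln^+(\sigma/y))$, where $\sigma$ is the current scale. Note that $\int_0^\sigma\omega=2M\sigma$.

A node counted in $\hat\nu(E)$ is either still marked, or was unmarked by a doubling to a scale in $(y,\sigma]$. Each doubling removes mass at most $M+1$. Thus $\hat\nu(E)\le C\omega(y)$.

A node that has been unmarked is never marked again, since later samples exceed its value in absolute value. A sample outside $E$ contributes to $\hat\nu(E)$ only through a node having leaves both inside and outside $E$. There are at most $\lceil\log_2U\rceil$ such nodes. So $0\le\hat\nu(E)-\tilde\nu(E)\le\eta$.

Let $\chi_t$ indicate that the $t$-th sample is inserted and lies in $E$. Let $p_t$ be its conditional mean just before the draw. For $\vartheta=\pm\eta$, the process
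$$\exp\Big(\sum_{t\le k}\big(\vartheta\chi_t-(\vartheta+\vartheta^2)p_t\big)\Big)$$
is a nonnegative supermartingale, however the summands are chosen. By Ville's maximal inequality, $|\tilde\nu(E)-\nu(E)|\le\eta(1+\nu(E))$ holds at all the times considered, except with probability $2e^{-\eta^2K}$.

The sets $E$ cut out at most $U$ nonempty sets of atoms, and $2Ue^{-\eta^2K}\le\varepsilon$. Combining the three estimates, with probability at least $1-\varepsilon$ we always have
$$\nu(E)\le C\omega(y),\qquad|\hat\nu(E)-\nu(E)|\le C\eta\,\omega(y).\tag{3}$$
Fix a run on which (3) holds. With $\psi(x)=\min\{1,|x|/\sigma\}$, integration over $y\in(0,\sigma)$ gives
$$\int\psi\,d\nu\le CM,\qquad\Big|\int\psi^2\,d(\hat\nu-\nu)\Big|\le C\eta M.\tag{4}$$

*Step 2: smoothing is harmless.* The load is at most
$$\sum_{Z\in H}\|Z\|_\sigma^2+\sum_{i\text{ absorbed}}\mathbb E(Z_i^\flat)^2/\sigma^2+\int\psi^2\,d\hat\nu .$$
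By (4), this is at most $\sum_i\|Z_i\|_\sigma^2+C\eta M$, where the sum is over all summands received so far.

From now on $\sigma$ is the final scale, and $\Sigma=\sum_iZ_i$. Suppose $\sigma>1/2$. The load exceeded $M$ just before the last doubling, so $\sum_i\|Z_i\|_{\sigma/2}^2\ge M/2$. By Lemma 3(2),
$$\sum_i\|Z_i-Z_i'\|_{\sigma/2}^2\ge M/(Cm^2)=\varepsilon^{-20}/C .$$
Fact 2 gives $Q(\Sigma,s)\le(2s/\sigma)\,C\varepsilon^{10}\le C\varepsilon$. If instead $\sigma=1/2$, then $s=1$ and $\varphi$ equals $\mathbf 1_{[0,\infty)}$ on the integers. In both cases, for integer $\tau$,
$$|\mathbb E\varphi(\Sigma-\tau)-\mathbb P(\Sigma\ge\tau)|\le C\varepsilon.\tag{5}$$

It remains to compare $\Sigma$ with the sum defining $\Phi_q$. We use the pseudometric
$$\operatorname{dist}(X,Y)=\sup_y|\mathbb E\varphi(y+X)-\mathbb E\varphi(y+Y)|,$$
which is subadditive over independent summands. For a finite measure $\mu$, let
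$$(A_\mu h)(y)=\int\big(h(y+x)-h(y)\big)\,d\mu(x).$$
These operators commute. The operator $e^{A_\mu}$ averages over $\mathrm{CP}(\mu)$, so it is a contraction in the supremum norm.

*Step 3: large jumps become Poisson.* We replace each absorbed $Z_i$ by $Z_i^\flat+\mathrm{CP}(\nu_i)$, with independent terms. Let $A=A_{\nu_i}$, and let $B$ be the operator of the law of $Z_i^\flat$. The two variables act as $\mathrm{Id}+B+A$ and $(\mathrm{Id}+B)e^A$. The difference is
$$BA+(\mathrm{Id}+B)\int_0^1(1-t)e^{tA}A^2\,dt .$$
Since $s\ge\sigma$, the bounds on $\varphi,\varphi',\varphi''$ give
$$|\varphi(y+a+b)-\varphi(y+a)-\varphi(y+b)+\varphi(y)|\le C\psi(a)\psi(b).$$
The replacement therefore costs at most $C\,\mathbb E\psi(Z_i)\int\psi\,d\nu_i$. We have $\mathbb E\psi(Z_i)\le\|Z_i\|_{\sigma_i}\le\eta$. By (4), the total cost is at most $C\eta M=C\varepsilon$.

*Step 4: the intensity becomes $\hat\nu$.* We have
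$$e^{A_\nu}-e^{A_{\hat\nu}}=\int_0^1e^{tA_\nu+(1-t)A_{\hat\nu}}(A_\nu-A_{\hat\nu})\,dt .$$
Writing differences of $\varphi$ as integrals of $\varphi'$ and using (3),
$$\operatorname{dist}(\mathrm{CP}(\nu),\mathrm{CP}(\hat\nu))\le\sup_y\ C\eta\int_0^\infty\big(\varphi'(y+x)+\varphi'(y-x)\big)\,\omega(x)\,dx .$$
This is at most $C\eta M=C\varepsilon$, because $\int\varphi'=1$ and $0\le\varphi'\le C/\sigma$.

*Step 5: small jumps become Gaussian.* The sum now consists of the members of $H$, the variable $\mathrm{CP}(\nu^\circ)$, and
$$\Gamma=\sum_{i\text{ absorbed}}Z_i^\flat+\mathrm{CP}(\hat\nu-\nu^\circ).$$
If $\sigma=1/2$, then $\Gamma=0$ and $u=v=0$. Otherwise, the mean and variance of $\Gamma$ equal $u$ and $v$ up to the rounding errors. In particular $\operatorname{Var}\Gamma\le CM\sigma^2$.

All $Z_i^\flat$ and all jumps in $\Gamma$ are bounded by $\sigma$. The Poisson term is a limit of sums of independent variables bounded by $\sigma$, with converging means and variances. Lindeberg's replacement, by third-order Taylor expansion, bounds the distance from $\Gamma$ to the Gaussian with the same mean and variance by
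$$C\|\varphi'''\|_\infty\,\sigma\operatorname{Var}\Gamma\le CM\sigma^3/s^3=C\varepsilon .$$
Changing that Gaussian to $\mathcal N(u,v)$ costs at most $C\eta(\sigma\|\varphi'\|_\infty+\sigma^2\|\varphi''\|_\infty)\le C\eta$. Together with (5), this proves the claim. ∎

## E Proof of Lemma 5

Let $\zeta'=\zeta/(C(JL+1))$. Replace each $\Phi_q$ by its lower step approximation from Lemma 4(1). Allow the register to take the value $-\infty$, where these functions are 0.

We compute functions $\mathit{val}(x,\cdot)$ for the states $x$ of $\mathcal M$ by backward induction. At a terminal state, take the $y$-weighted sum of the terminal scores. At any other state, take
$$\max_a\ \mathbb E\big[\,y_0\cdot\text{reward}+\mathit{val}(\text{next state},\,z+\text{increment})\,\big].$$
In both cases, round the result down to a multiple of $\zeta'$.

Each function is non-decreasing in $z$ and within $\zeta/8$ of the exact optimal value. The exact value varies by at most 1 with $z$. So each function has $O(1/\zeta')$ steps, and the computation takes polynomial time.

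The policy keeps its own copy of the register. In state $x$, it lowers this copy to the left endpoint of the current step of $\mathit{val}(x,\cdot)$, and plays an action that is maximizing there. Lowering does not change $\mathit{val}$. By induction, the weighted score computed with the lowered copy is at least $\mathit{val}(\text{initial state},0)$.

Let $g$ be the score vector computed with the lowered copy and the step approximations. It can be evaluated exactly on a Markov chain of polynomial size. The copy never exceeds the true register, so $g\le\mathit{sc}(\pi)$. ∎

## F Proof of Theorem 1

Build $\mathcal M$ with its accuracy parameter set to a sufficiently small constant multiple of $\varepsilon$. A policy of $\mathcal M$ defines a POMDP policy that runs the sketches on private coins. Conversely, a POMDP policy is a history-dependent policy of $\mathcal M$ that ignores the sketches.

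Under either kind of policy, Lemma 4(2) applies to each sketch, and its failure event adds at most its probability to the expected error. Lemmas 1 and 3 then give, for every policy,
$$|1-\mathit{sc}_i(\pi)-\mathit{rl}(\pi,\tau_i)|\le\varepsilon/8+N\theta_L\le\varepsilon/4,\qquad|\mathit{sc}_0(\pi)-\mathit{eVal}(\pi)|\le\zeta/8.\tag{6}$$
Here the objective is normalized to $[0,1]$; if $D=0$, we take it to be 0.

For each multiple $e\in[0,1]$ of $\zeta/8$, define a target vector $b$ by $b_0=e$ and $b_i=1-\alpha_i-\varepsilon/4$. Run multiplicative weights over the coordinates. In round $t$, with weights $y^t$, Lemma 5 supplies $\pi^t$ and $g^t$. The regret bound of Freund and Schapire [1999] says that after $O(\zeta^{-2}\log n)$ rounds,
$$\min_i\ \operatorname{avg}_t(g_i^t-b_i)\ge\operatorname{avg}_t\,y^t\cdot(g^t-b)-\zeta/8 .$$
Call $e$ *accepted* if the left side is at least $-\zeta/4$. Return the uniform mixture of the $\pi^t$ for the largest accepted $e$. If no $e$ is accepted, report infeasibility.

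By (6), a returned policy has risks at most $\alpha_i+\varepsilon/2+\zeta/4\le\alpha_i+\varepsilon$. Its objective is at least $e-3\zeta/8$.

Let $\pi^*$ be feasible, and let $e^*$ be $\mathit{sc}_0(\pi^*)$ rounded down to the grid. By (6), $e^*\ge\mathit{eVal}(\pi^*)-\zeta/4$, and $\mathit{sc}(\pi^*)$ dominates the target for $e^*$. Lemma 5 then gives $y^t\cdot(g^t-b)\ge-\zeta/8$ in every round. So $e^*$ is accepted, and the returned policy has objective at least $\mathit{eVal}(\pi^*)-\zeta$. The total time is $T^{O(\varepsilon^{-86})}$. ∎

## G Proof of Theorem 2

**Proof of part (1).** In *Grid Tiling with ≤*, each cell of a $k\times k$ grid has a nonempty set of pairs from $\{1,\dots,d\}^2$. We must choose one pair per cell so that first coordinates are non-decreasing down columns and second coordinates are non-decreasing along rows. This problem is W[1]-hard, and under ETH it has no $f(k)d^{o(k)}$ algorithm [Marx and Sidiropoulos, 2014; Cygan et al., 2015, Section 14.4].

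Order the cells row by row, and number the inequalities $e=1,\dots,2k(k-1)$. Each has the form $x\le y$, with $x$ from an earlier cell and $y$ from a later one. Put $p=1/(8k^2)$, $B=6dk^2$, $\tau=2B$ and $r_0=0$.

At step $t=1,\dots,k^2$, the agent chooses a pair for cell $t$. An illegal pair is treated as a fixed legal one. The cell then *fires* at most one of its at most four inequalities, each with probability $p$. Firing $e$ pays $B-de-x$ in the earlier cell and $B+de+y$ in the later cell.

The new state is $(t,a)$ if the amount $a$ is paid, with reward $a\gamma^{-t}$. Otherwise it is $(t,\bot)$, with reward 0. State $(t,\bot)$ emits the observation $(t,\bot)$. State $(t,a)$ emits $(t,a)$ or $(t,\bot)$ with equal probability. The play starts in $(0,\bot)$ and ends in the absorbing state $(k^2+1,\bot)$. We take $N=k^2+1$.

The posterior after a step depends only on the action and the observation, so $\theta_1=0$. To check observability, take a difference of two beliefs and fix $t$. Let $a_0$ be its absolute value at $(t,\bot)$, and $a_1$ its $\ell_1$-norm on the other states with index $t$. The image of this part has norm at least $\max\{a_0,a_1/2\}\ge(a_0+a_1)/3$. Summing over $t$ shows that the POMDP is $1/3$-observable.

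Every amount is within $B/3$ of $B$. So at most one firing means a payoff below $\tau$, and three or more mean a payoff of at least $\tau$. If there are two firings of different inequalities, the outcome does not depend on the chosen pairs, since $|y-x|<d$. The law of the firings does not depend on the policy. Let $\alpha$ be the total probability of failure in these cases, which is computable in polynomial time.

In the remaining case, exactly two cells fire the same inequality. The threshold is then met exactly when that inequality holds. A solution of the tiling instance thus gives risk $\alpha$.

Suppose there is no solution, and fix a deterministic policy. Its choices along the observations $(1,\bot),(2,\bot),\dots$ violate some inequality $e$. With probability at least
$$\tfrac12p^2(1-4p)^{k^2}\ge\frac1{256k^4},$$
both cells of $e$ fire it, no other cell fires, and the first firing is not revealed. So the risk is at least $\alpha+1/(256k^4)$. The same bound holds for randomized policies by averaging.

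With $\varepsilon=\zeta=1/(300k^4)$, the algorithm therefore returns a policy exactly when the tiling instance is solvable. Both lower bounds follow.

**Proof of part (2).** Take a Partition instance $a_0,\dots,a_{N-1}$. The state holds the time, which is observed, and a uniform sign $h$, which is hidden and never changes. At time $t$ the agent chooses a sign $x_t$ and receives reward $hx_ta_t\gamma^{-t}$. Let $\tau=\alpha=0$ and $r_0=0$.

The payoff is $h\sum_tx_ta_t$. If a partition exists, risk 0 is achievable. Otherwise every policy has risk exactly $1/2$. An algorithm with $\varepsilon<1/2$ distinguishes these two cases. ∎
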